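# The infinite-depth limits of balanced-tree logit stick-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stick-breaking along a balanced tree weakens the prior correlation that the usual lopsided tree imposes across covariates. We determine what becomes of this model as its depth tends to infinity. The splits are logit-linear, with i.i.d. Gaussian coefficient vectors whose mean and covariance may depend arbitrarily on the depth. We identify every limit that is discrete, is not a single atom, and shares clusters across covariates. Apart from the law of the slopes, these limits form a two-parameter family. Each has an exact Pólya urn with covariates, given a latent genealogy. One subfamily is stationary in the covariates and has Aldous's critical beta-splitting fragmentation as its marginal. Its correlation is explicit, and decays exponentially for nondegenerate slopes. With two or more covariates, lopsided logit-linear models cannot reproduce this under any prior: a stationary limiting tie probability that is positive and continuous at zero cannot be $o(1/|x|)$. For the stationary subfamily we also prove a limit law for the number of clusters at a fixed covariate value. With heavy-tailed slopes and a regular compact kernel family, its posterior adapts to finite mixtures with positive Hölder weights, at the classical rate up to a factor $n^{o(1)}$.

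*Keywords:* Bayesian nonparametrics, dependent random measure, fragmentation, Pólya urn, posterior contraction.

## 1 Introduction

Covariate-dependent mixtures allow the sizes of clusters to change from one experimental condition to another. Their weights are commonly built by stick-breaking (Sethuraman, 1994), with a binary regression at each break (Rodríguez and Dunson, 2011; Rigon and Durante, 2021). Horiguchi, Chan and Ma (2022), henceforth HCM, observed that the usual scheme follows a lopsided binary tree, and proposed a balanced tree in its place. For identically distributed splits with mean $1/2$ and nonnegative cross-covariate correlation, they showed that the prior correlation between mixing measures is at least $1/3$ on the lopsided tree. On the balanced tree it can vanish as the depth grows.

This gain has a cost. If the law of the splits is held fixed, the weights of a deep balanced tree all become small and observations stop forming clusters. HCM therefore keep the depth finite. They leave open how to obtain a usable model of infinite depth, whether it has an explicit predictive and clustering structure, and whether a Pólya urn can accommodate covariates.

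HCM suggest a single infinite tree whose splitting law changes from level to level. We instead keep the nodes of each tree identically distributed and let their common law depend on the depth. This is the route by which symmetric Dirichlet weights lead to the Dirichlet process (Ishwaran and Zarepour, 2002), and it turns out to leave very little freedom.

Our main result, Theorem 3, lists all nondegenerate limits of the logit-normal model of HCM. Each is described by an intensity $t>0$, an index $\kappa\in[0,1)$ and a Gaussian law for the slopes. Positive $\kappa$ gives power-law growth of the expected number of clusters, as for the Pitman–Yor process. The case $\kappa=0$ also arises from general diffuse intercept priors, and is singled out by invariance under translation of the covariates.

Does the tree still matter at infinite depth? Section 3 shows that it does. For $\kappa=0$ and nondegenerate slopes, the correlation decays exponentially while the marginal amount of clustering stays fixed. With at least two covariates, a stationary and continuous limit of lopsided logit-linear models that forms clusters must have long-range correlation. This obstruction needs no assumption on the means, independence or distributions of the splits.

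Section 4 gives the urn, the growth of the number of clusters, and a posterior contraction theorem for heavy-tailed slopes.

We close with the work on which we build. At a single covariate value our limits are homogeneous fragmentations (Bertoin, 2006). For $\kappa=0$ the fragmentation is the continuous-time version of the critical beta-splitting model of Aldous (1996). Aldous and Janson (2024) give its growth algorithm and the law of a tagged fragment, and our urn extends that algorithm to covariates. Chorbadzhiyska, Minchev and Savov (2026) and Ma (2026) use the same fragmentation to study the asymptotics of large trees. To our knowledge, its connection with logit stick-breaking and the fixed-time limit law in Theorem 7 are new.

Related covariate-free priors include Dirichlet diffusion trees (Neal, 2003), tree-structured stick-breaking (Adams, Ghahramani and Jordan, 2010) and the recursive scheme of Ge, Gal and Ghahramani (2015), who also discuss a limit of large depth. Recursive cuts with a translation-invariant intensity underlie STIT tessellations (Nagel and Weiss, 2005) and the Mondrian process (Roy and Teh, 2009). Our stationary process can be viewed as a soft version of these. Lee, Zito, Sang and Dunson (2024) study lower bounds on correlation for dependent Dirichlet processes. Adaptive rates are known for multinomial-logit mixtures (Norets and Pati, 2017) and for soft tree ensembles (Linero and Yang, 2018).

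## 2 Balanced-tree stick-breaking at infinite depth

Let the covariate $x$ range over $\mathbb R^p$. In a balanced tree of depth $m$, each internal node carries an independent copy of a splitting process $V=(V_x)$ and sends the fraction $V_x$ of its mass to its left child. The resulting leaf weights $W_{x,u}$ define
$$G_x=\sum_u W_{x,u}\,\delta_{\theta_u},$$
where the atoms are i.i.d. from a base measure $H$ and independent of the weights. The model is *logit-linear* if
$$V_x=\operatorname{logistic}(a+b^\top x),\qquad \operatorname{logistic}(z)=e^z/(1+e^z), \tag{1}$$
for a random vector $(a,b)$. The coordinates of $x$ may be basis functions or subject indicators.

Take finitely many individuals with covariates $x_i$, not necessarily distinct. Given the weights, let them choose leaves independently, with $i$ choosing $u$ with probability $W_{x_i,u}$. Grouping them by leaf gives a random partition. Two individuals share a cluster with the *tie probability*
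$$T(x,x')=E\sum_uW_{x,u}W_{x',u}.$$
By Theorem 1 of HCM, whenever $0<H(A)<1$,
$$\operatorname{corr}\{G_x(A),G_{x'}(A)\}=T(x,x')\{T(x,x)T(x',x')\}^{-1/2}. \tag{2}$$

We say that a sequence of models *converges* if the law of the partition converges for every finite list of covariates. For bounded functions $g_i$,
$$E\prod_i\int g_i\,dG_{x_i}=E\prod_{\text{blocks }C}\int\prod_{i\in C}g_i\,dH.$$
Convergence of the models therefore implies joint convergence in distribution of these integrals.

### 2.1 Limits with general splitting variables

For a set $A$ of individuals write $V^A=\prod_{i\in A}V_{x_i}$, and define $(1-V)^A$ in the same way. For disjoint nonempty sets $A$ and $B$, put
$$S_{A,B}=V^A(1-V)^B+V^B(1-V)^A.$$
This is the conditional probability that one node separates $A\cup B$ into $A$ and $B$.

**Theorem 1.** *Let the balanced tree of depth $m$ have i.i.d. splitting processes with an arbitrary law depending on $m$. The models converge to a limit with positive tie probabilities if and only if, for all $A$ and $B$, the limit*
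$$q(A,B)=\lim_{m\to\infty}m\,E_m(S_{A,B})$$
*exists and is finite. The limiting partition is then the state at time one of a Markov chain. The chain starts from a single block, its blocks evolve independently, and a block $A\cup B$ splits into $\{A,B\}$ at rate $q(A,B)$.*

### 2.2 The limiting random measures

Let $\nu$ be a measure on the coefficients $(a,b)$, possibly infinite, such that
$$\int \exp\{-(|a|-R|b|)_+\}\,\nu(da,db)<\infty\qquad\text{for every }R\ge0. \tag{3}$$
With $V_x$ as in (1), set $U_x=V_x$ if $a\le0$ and $U_x=1-V_x$ if $a>0$.

**Definition 1.** Start at time zero with one fragment, whose weight is one at every $x$. From its birth until time one, each fragment receives points $(s,a,b)$ from its own Poisson process with intensity $ds\,\nu(da,db)$. At each point it passes the fraction $U_x$ of its current weight to a new fragment born at time $s$. Let $W_{x,u}$ be the weight of fragment $u$ at time one, and attach i.i.d. atoms from $H$. We denote the law of the resulting family $(G_x)$ by $\mathrm{fragSB}(\nu)$.

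**Theorem 2.** *Under (3), almost surely every $G_x$ is a discrete probability measure, and $x\mapsto G_x$ is continuous in total variation. The partition of a sample is given by the chain in Theorem 1, with*
$$q(A,B)=\int S_{A,B}\,d\nu. \tag{4}$$

### 2.3 All nondegenerate limits of the logit-normal model

Call a limit *nondegenerate* if it satisfies three conditions.

1. $T(x,x')>0$ for all $x$ and $x'$.
2. $T(0,0)<1$.
3. Among $n$ individuals with covariate $0$, the probability that the first is a singleton tends to zero as $n\to\infty$.

The first condition says that different covariate values share clusters. The other two say that, at the origin, the limit is not a single atom and its cluster weights sum to one.

For $t>0$, $0\le\kappa<1$ and a probability measure $P$ on $\mathbb R^p$, define
$$\nu_{t,\kappa,P}(da,db)=\tfrac t2\,e^{-\kappa a}\,da\,P(db). \tag{5}$$
Condition (3) holds if $P$ is Gaussian. It also holds if $\kappa=0$ and $P$ has a finite first moment.

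**Theorem 3 (Classification).** *Consider logit-linear balanced trees of depth $m\to\infty$.*

*(a) Let $(a,b)\sim N(\mu_m,\Sigma_m)$, with arbitrary $\mu_m$ and $\Sigma_m$. Every nondegenerate limit is $\mathrm{fragSB}(\nu_{t,\kappa,P})$ for some $t>0$, some $\kappa\in[0,1)$ and some possibly singular Gaussian law $P$.*

*(b) Every such process is a nondegenerate limit. It is obtained from independent $a\sim N(-\kappa\sigma_m^2,\sigma_m^2)$ and $b\sim P$, where $\sigma_m$ solves*
$$\frac{m}{\sqrt{2\pi}\,\sigma_m}\,e^{-\kappa^2\sigma_m^2/2}=\frac t2 .$$

*(c) Let $a/\sigma_m$ have a fixed bounded density $g$ that is continuous and positive at zero, with $\sigma_m\sim2g(0)m/t$. Let $b\sim P$ be independent of $a$, with $E|b|<\infty$. Then the limit is $\mathrm{fragSB}(\nu_{t,0,P})$.*

For a centered prior, the intercept's standard deviation should thus be proportional to the depth, while the prior on the slopes stays fixed. Inflating an entire positive definite covariance matrix does not work: the proof shows that the intercept variance must diverge while the conditional variance of the slopes stays bounded. Part (c) also covers the mixed-effects model of HCM with a rescaled intercept, since its random effects have finite first moments.

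## 3 Impact of the tree on long-range correlation

### 3.1 The balanced tree

Call a model *stationary* if its partition laws are unchanged when one vector is added to all covariates. Inference under such a prior does not depend on how the covariates are centered. Write $\bar\nu$ for the sum of $\nu$ and its image under $(a,b)\mapsto(-a,-b)$.

**Theorem 4.** *(a) Under (3), $\mathrm{fragSB}(\nu)$ is stationary if and only if the restriction of $\bar\nu$ to $\{b\ne0\}$ is the product of Lebesgue measure in $a$ and a measure in $b$.*

*(b) If $P$ has a finite first moment, then $\mathrm{fragSB}(\nu_{t,0,P})$ is stationary. For individuals with a common covariate value,*
$$q(A,B)=t\,\frac{(|A|-1)!\,(|B|-1)!}{(|A|+|B|-1)!}. \tag{6}$$
*Let $\xi=b^\top(x-x')/2$ with $b\sim P$, and interpret $\xi\coth\xi$ as $1$ at zero. Then*
$$T(x,x')=e^{-tE(\xi\coth\xi)},\qquad \operatorname{corr}\{G_x(A),G_{x'}(A)\}=e^{-t\{E(\xi\coth\xi)-1\}}. \tag{7}$$

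The rates (6) are those of critical beta-splitting, run for time $t$. The parameter $t$ determines the marginal law of $G_x$, with tie probability $e^{-t}$. The slope law can then be chosen to set the dependence without changing that marginal law.

Since $\xi\coth\xi\ge|\xi|$, the correlation decays exponentially in $|x-x'|$ unless $P$ is concentrated on a proper linear subspace.

### 3.2 The lopsided tree

A *lopsided logit-linear model* has weights
$$W_{x,k}=V_{x,k}\prod_{l<k}(1-V_{x,l}),$$
with each $V_{x,k}$ of the form (1). If there are finitely many sticks, the last split is set to one. The number of sticks and their coefficients may have any joint distribution.

**Theorem 5.** *Let $p\ge2$, and let $T_m$ be the tie probabilities of a sequence of lopsided logit-linear models. Suppose that $T_m(x,x')\to T(x-x')$ for all $x,x'$, where $T$ is positive and continuous at zero. Then for every two-dimensional subspace $\mathcal E$ there is $c>0$ such that*
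$$\int_{x\in\mathcal E,\ |x|\le L}T(x)\,dx\ \ge\ cL\qquad\text{for all }L\ge1. \tag{8}$$
*In particular, $T(x)$ is not $o(1/|x|)$. If the support of $P$ spans at least two dimensions, the tie probability in (7) is not such a limit.*

The order $1/|x|$ is attained. Choose a uniform unit vector $v$, and let $\zeta_1<\zeta_2<\cdots$ be a unit-rate Poisson process on $[-m,\infty)$. Take $V_{x,k}=\operatorname{logistic}\{m(\zeta_k-v^\top x)\}$. As $m\to\infty$ the clusters become parallel slabs, and $T(x)=Ee^{-|v^\top x|}$, which has order $1/|x|$ at infinity.

## 4 Impact of infinite depth on clustering and posterior inference

### 4.1 A Pólya urn with covariates

The *genealogy* of a sample is the path of the chain in Theorem 1 on $[0,1]$. It is a binary tree with a time attached to each split. If the sample has $k$ clusters, its genealogy has only $k-1$ splits. A block $C$ splits at total rate
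$$\Phi(C)=\int\{1-V^C-(1-V)^C\}\,d\nu.$$

**Theorem 6.** *Under $\mathrm{fragSB}(\nu)$ with (3), the genealogy has density*
$$\prod_{\text{splits}}q(A,B)\ \exp\Big\{-\int_0^1\sum_{\text{blocks }C\text{ at time }s}\Phi(C)\,ds\Big\} \tag{9}$$
*with respect to counting measure on trees and Lebesgue measure on split times. Given the genealogy, a new individual $i$ with any covariate value starts at the root at time zero and moves as follows.*

*(a) While it accompanies a block $C$, it leaves at rate $q(C,\{i\})$ and then founds a new cluster.*

*(b) When that block splits into $A$ and $B$, it follows $A$ with probability $q(A\cup\{i\},B)/q(A,B)$.*

*(c) If it has not left by time one, it joins the cluster it accompanies.*

Let $C_j(s)$ be the block containing cluster $j$ at time $s$. The new individual joins that cluster with probability
$$\exp\Big\{-\int_0^1q(C_j(s),\{i\})\,ds\Big\}\prod\frac{q(A\cup\{i\},B)}{q(A,B)}. \tag{10}$$
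The product runs over the splits ancestral to cluster $j$, and $A$ is the side containing it. A new cluster receives a fresh atom from $H$. No truncation is involved.

The link with binary regression survives the limit. Because $q(A,B)=\int V^A(1-V)^B\,d\bar\nu$, the ratio in (b) is a posterior predictive probability in a logistic regression with prior $\bar\nu$. This posterior is proper even though the prior need not be. For $\kappa=0$ and symmetric $P$, the prior is flat in the intercept and equal to $P$ in the slopes.

For $\kappa=0$ and equal covariates, (10) becomes
$$\frac{n_j}{n}\exp\Big\{-t\int_0^1\frac{ds}{|C_j(s)|}\Big\},$$
where $n_j$ is the cluster size. This is the growth rule of Aldous and Janson (2024, Theorem 2.4).

### 4.2 The number of clusters

Let $K_n$ be the number of clusters among $n$ individuals with covariate $0$. Write $I_0(2r)=\sum_{j\ge0}r^{2j}/(j!)^2$ for the modified Bessel function.

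**Theorem 7.** *Consider $\mathrm{fragSB}(\nu_{t,\kappa,P})$ under (3).*

*(a) If $\kappa=0$, then*
$$EK_n\sim I_0\big(2\sqrt{t\log n}\big)\sim\frac{\exp(2\sqrt{t\log n})}{2\sqrt\pi\,(t\log n)^{1/4}}.$$
*Moreover, $K_n/EK_n$ converges in distribution to a variable $Z$ with mean $1$ and variance $1/3$. The law of $Z$ does not depend on $t$ or $P$.*

*(b) If $0<\kappa<1$, then $EK_n=n^{\kappa+o(1)}$.*

The growth in (a) is faster than every power of $\log n$ and slower than every power of $n$. It therefore lies strictly between the Dirichlet and Pitman–Yor regimes.

### 4.3 Posterior contraction

Let $(X_i,Y_i)$ be i.i.d., where $X_i$ has a law $Q$ with bounded density on $[0,1]^p$. We model the conditional density by
$$f(y\mid x)=\int h(y;\theta)\,dG_x(\theta),\qquad G\sim\mathrm{fragSB}(\nu_{t,0,P}),$$
with $t$ fixed. Let $\Pi$ denote this prior, and let $d_H$ be the Hellinger distance between the joint laws of $(X,Y)$. We make three assumptions.

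**(A1)** The measure $H$ is supported on a compact set $\Theta\subset\mathbb R^k$, and gives mass at least $c\epsilon^k$ to every ball of radius $\epsilon\le1$ centered in $\Theta$. The map $\theta\mapsto h(\cdot;\theta)$ is Lipschitz in $L^1$. For some $\alpha\in(0,1]$,
$$\sup_{\theta,\theta'\in\Theta}\int h(y;\theta)^{1+\alpha}h(y;\theta')^{-\alpha}\,dy<\infty.$$

**(A2)** The law $P$ has a finite first moment and a density bounded below by $c(1+|b|)^{-C}$.

**(A3)** The true density is $f_0(y\mid x)=\sum_{j=1}^Jw_j(x)h(y;\theta_j^0)$, with $\theta_j^0\in\Theta$. The vector $w$ is a finite convex combination of probability-vector-valued functions on $[0,1]^p$. Each of these has positive entries, is $\beta$-Hölder, and depends on at most $p_0$ coordinates, where $\beta>0$ and $1\le p_0\le p$.

Gaussian kernels satisfy the kernel conditions in (A1) when their means and positive definite covariances range over compact sets. A multivariate Student law with more than one degree of freedom satisfies (A2). In (A3), $p_0=p$ allows general smooth weights, while $p_0=1$ gives additive weights.

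**Theorem 8.** *Under (A1)–(A3), there is a constant $C$ such that*
$$\Pi\Big\{d_H(f,f_0)>n^{-\beta/(2\beta+p_0)}e^{C\sqrt{\log n}}\ \Big|\ (X_i,Y_i)_{i\le n}\Big\}\longrightarrow0$$
*in probability.*

The exponent is the classical optimal one for a $\beta$-smooth function of $p_0$ variables (Stone, 1982). The prior depends on none of $n$, $J$, $\beta$, $p_0$ or the relevant coordinates, and it has no depth parameter.

## 5 Discussion

The logit-normal balanced tree has an explicit family of nonparametric limits. These limits retain logistic regression at the splits, admit an exact urn, and include stationary processes with exponentially decaying correlation. Theorem 5 shows that, with two or more covariates, tuning a lopsided logit-linear prior cannot achieve the last property.

Several restrictions remain. The classification concerns Gaussian coefficients and nondegenerate limits, although Theorem 1 applies to arbitrary splitting laws. The urn conditions on the genealogy, so a partition probability requires summing and integrating (9). We have not studied the mixing of samplers based on this urn. Theorem 5 uses linearity in $x$ and does not cover nonlinear splitting functions. Finally, Theorem 8 requires heavy-tailed slopes, and we do not know whether its subpolynomial factor can be replaced by a power of $\log n$.

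# Supplementary material

## 6 Proofs

Constants $c$ and $C$ may change from line to line.

### 6.1 Proof of Theorem 1

For a set $D$ of individuals, let $r_m(D)=1-E_m\{V^D+(1-V)^D\}$ be the probability that one node separates it. All of $D$ reaches one leaf with probability $\{1-r_m(D)\}^m$.

Suppose that the models converge with positive tie probabilities. Then $mr_m(D)$ is bounded for pairs, and hence for every $D$ by a union bound. Convergence of $\{1-r_m(D)\}^m$ now implies convergence of $mr_m(D)$. Expanding the products over $B$ gives
$$S_{A,B}=\sum_{D\subseteq B}(-1)^{|D|}\{V^{A\cup D}+(1-V)^{A\cup D}\}.$$
As $B$ is nonempty, $E_mS_{A,B}=-\sum_{D\subseteq B}(-1)^{|D|}r_m(A\cup D)$. The finite limits $q(A,B)$ therefore exist.

Conversely, suppose that these limits exist. Grouping a fixed sample by its node at each level gives a Markov chain on a finite set of partitions. Different blocks use independent splits, so two blocks split in the same step with probability $O(m^{-2})$. The transition matrix is thus $I+\mathsf Q/m+o(1/m)$, where $\mathsf Q$ is the stated generator. Its $m$th power tends to $e^{\mathsf Q}$. In particular, the limiting tie probability is $e^{-q(\{i\},\{j\})}>0$. ∎

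### 6.2 Proof of Theorem 2

Fix $R$ and put $d=(|a|-R|b|)_+$. Then $U_x\le e^{-d}$ for $|x|\le R$. Let $D_u$ be the sum of $d$ over the points that create $u$ and its ancestors, with $D_u=0$ at the root. The birth weight of $u$ is at most $e^{-D_u}$ on this ball. Birth times increase along a lineage, so Campbell's formula gives, for $s>0$,
$$E\sum_{u\text{ in generation }g}e^{-sD_u}=\frac1{g!}\Big(\int e^{-sd}\,d\nu\Big)^g. \tag{11}$$

By (3), the fractions passed on by any one fragment are summable, uniformly on the ball. The products defining its weight therefore converge and are positive and continuous in $x$. Its birth weight equals its final weight plus the birth weights of its children. This identity telescopes for finitely many points and extends by dominated convergence.

Consequently, the final weights in generations below $g$ and the birth weights in generation $g$ sum to one. By (11) with $s=1$, we have $\sum_ue^{-D_u}<\infty$ almost surely. Thus $\sum_uW_{x,u}$ converges to one uniformly on the ball. Letting $R$ run through the integers proves discreteness and continuity.

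To sample from the weights, start each individual at the root. At each point of its current fragment, move it to the new fragment with probability $U_{x_i}$, independently of the others. Given the Poisson processes, it ends in $u$ with probability $W_{x_i,u}$.

By Poisson marking and (3), the points that move some member of a finite sample occur at a bounded rate. A block splits into $\{A,B\}$ at rate
$$\int\{U^A(1-U)^B+U^B(1-U)^A\}\,d\nu=\int S_{A,B}\,d\nu.$$
A move of an entire block changes neither the partition nor its future law. Different blocks occupy different fragments and so evolve independently. ∎

### 6.3 Proof of Theorem 3

Throughout we use the bound
$$S_{A,B}\le2\exp\{-(|a|-R|b|)_+\},\qquad R=\max_i|x_i|. \tag{12}$$

*Parts (b) and (c).* In (b), $\sigma_m\to\infty$, and $m$ times the density of $a$ is
$$\tfrac t2\exp\{-\kappa a-a^2/(2\sigma_m^2)\}.$$
In (c) it is $(m/\sigma_m)g(a/\sigma_m)$, which converges boundedly to $t/2$. By (12) and dominated convergence, $mE_mS_{A,B}$ tends to the rate (4) of the asserted limit. Theorems 1 and 2 give convergence. The limit is nondegenerate because its pair rates are finite and positive and its weights sum to one.

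*Part (a).* Let $\nu_m=mN(\mu_m,\Sigma_m)$. By Theorem 1, $\int S_{A,B}\,d\nu_m\to q(A,B)<\infty$. It is enough to identify these rates along a subsequence. Changing the sign of $(a,b)$ does not affect $S_{A,B}$, so we may assume that $a$ has mean $\alpha_m\le0$. Let $\sigma_m^2$ be its variance.

*Step 1: tightness.* Define
$$\rho_m(da)=V_0(1-V_0)\,\nu_m(da\times\mathbb R^p).$$
Its total mass tends to $-\frac12\log T(0,0)\in(0,\infty)$. Put
$$\eta=\lim_{M\to\infty}\limsup_m\rho_m(|a|>M).$$
For individuals at covariate $0$, with $|B|=j\ge1$,
$$q(\{1\},B)=\lim_m\int\{V_0^{j-1}+(1-V_0)^{j-1}\}\,d\rho_m\ge\eta.$$
As long as individual 1 has companions, it is therefore isolated at rate at least $\eta$. It is a singleton at time one with probability at least $1-e^{-\eta}$, whatever the sample size. Nondegeneracy forces $\eta=0$, so $(\rho_m)$ is tight.

*Step 2: the intercept.* For every large $M$, Step 1 shows that $\nu_m(|a|\le M)$ is eventually bounded away from zero and infinity. Hence $\sigma_m>0$ eventually, and the probability of $|a|\le M$ tends to zero.

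Pass to a subsequence along which $\alpha_m$ converges in $[-\infty,0]$ and $-\alpha_m/\sigma_m^2\to\kappa\in[0,\infty]$. If $\alpha_m$ is bounded, then $\sigma_m\to\infty$ and $\kappa=0$. Otherwise $\alpha_m\to-\infty$. In both cases,
$$(a-\alpha_m)/\sigma_m^2\to\kappa\quad\text{locally uniformly in }a.$$

The density of $\rho_m$ has logarithmic derivative $1-2V_0-(a-\alpha_m)/\sigma_m^2$. If $\kappa\ge1$, this density is eventually decreasing on $[-3M,M]$ for each fixed $M$. Then $\rho_m[-3M,-M]\ge\rho_m[-M,M]$, which contradicts tightness and the positive limiting mass. So $\kappa<1$.

Let $g_m$ be the marginal density of $a$ under $\nu_m$. We have $g_m(a)/g_m(0)\to e^{-\kappa a}$ locally uniformly, so $g_m(0)$ is bounded away from zero and infinity. Along a further subsequence there are $t>0$ and $\kappa'<1$ such that
$$g_m(a)\to\tfrac t2e^{-\kappa a}\ \text{ locally uniformly},\qquad g_m(a)\le Ce^{\kappa'|a|}\ \text{ for all }a. \tag{13}$$

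*Step 3: the slopes.* Write $b=\beta_m+\gamma_ma+\Gamma_m^{1/2}\xi$, where $\xi$ is standard normal and independent of $a$.

If $a\le0\le a+b^\top x$, a node separates individuals at $0$ and $x$ with probability at least $1/2$. Their limiting split rate is finite. Also $g_m\ge t/4$ on $[-M,0]$ for large $m$. Hence
$$\limsup_m\int_{-M}^0\Pr\nolimits_m(b^\top x\ge|a|\mid a)\,da\le C(x), \tag{14}$$
where $C(x)$ does not depend on $M$.

Suppose that $(\beta_{m,j},\gamma_{m,j},\Gamma_{m,jj})$ is unbounded for some coordinate $j$. Along a subsequence, either the conditional variance diverges, or $|\beta_{m,j}+\gamma_{m,j}a|\to\infty$ for all but at most one $a$ while that variance stays bounded. In either case $\Pr_m(|b_j|\ge|a|\mid a)\to1$ for almost every $a$. This contradicts (14) with $x=\pm e_j$ and large $M$.

We may therefore assume that $(\beta_m,\gamma_m,\Gamma_m)\to(\beta_\infty,\gamma,\Gamma)$. If $\gamma\ne0$, choose $x$ with $\gamma^\top x=-2$. For $a<0$, the conditional law of $b^\top x$ then tends to that of
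$$2|a|+(\beta_\infty+\Gamma^{1/2}\xi)^\top x.$$
This exceeds $|a|$ with probability at least $1/2$ for all sufficiently negative $a$. Fatou's lemma again contradicts (14). Thus $\gamma=0$.

*Step 4: identification.* We now have $|b|\le C+o(1)|a|+C|\xi|$. By (12) and (13), $g_m(a)S_{A,B}\le Ce^{-c|a|+C|\xi|}$ for large $m$. Dominated convergence in $(a,\xi)$ gives
$$q(A,B)=\int S_{A,B}\,d\nu_{t,\kappa,P},\qquad P=N(\beta_\infty,\Gamma).$$
Theorems 1 and 2 complete the proof. ∎

### 6.4 Proof of Theorem 4

(a) The partition laws determine $\Phi(C)$, because $C$ stays together with probability $e^{-\Phi(C)}$. By the expansion in Section 6.1 they then determine every
$$q(A,B)=\int V^A(1-V)^B\,d\bar\nu.$$
These integrals include all joint moments of $(V_0,V_{e_1},\ldots,V_{e_p})$ under the finite measure $V_0(1-V_0)\bar\nu$. That vector is bounded and determines $(a,b)$. Thus the partition laws determine $\bar\nu$, and by (4) they are determined by it.

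Translating the covariates by $z$ amounts to the map $(a,b)\mapsto(a+b^\top z,b)$. Stationarity is therefore equivalent to invariance of $\bar\nu$ under all these maps. The stated product form implies this invariance.

For the converse, disintegrate $\bar\nu(da,db)=\lambda_b(da)M(db)$, where $M$ is the $b$-marginal of $V_0(1-V_0)\bar\nu$. The measures $\lambda_b$ are locally finite. For $M$-almost every $b$, the measure $\lambda_b$ is invariant under translation by $b^\top z$ for every rational vector $z$. When $b\ne0$ these translations are dense in $\mathbb R$, so $\lambda_b$ is a multiple of Lebesgue measure. Absorbing the multiple into $M$ gives the product form.

(b) Stationarity follows from (a). At a common covariate value, substitute $v=V_x$, so that $da=dv/\{v(1-v)\}$. Then (4) is a beta integral and gives (6).

For two covariate values whose log-odds differ by $\delta$, the substitution $z=e^a$ gives
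$$\int S_{\{i\},\{j\}}\,da=\int_0^\infty\frac{1+e^\delta}{(1+z)(1+ze^\delta)}\,dz=\delta\coth(\delta/2).$$
Taking $\delta=2\xi$ shows that the pair splits at rate $tE(\xi\coth\xi)$. Together with (2), this proves (7). ∎

### 6.5 Proof of Theorem 5

A lopsided logit-linear model restricted to a plane is again such a model, so take $p=2$. Put $\delta=T(0)/4$. Choose $r\in(0,1]$ such that $T(0)-T(x)\le\delta^3/16$ for $|x|\le2r$.

*Step 1: clusters have positive width.* Call a point $z$ *covered* if some stick $k$ has $W_{x,k}\ge\delta$ at $x=z$ and at the four points $z\pm2re_1$, $z\pm2re_2$. Since $E\max_kW_{z,k}\ge T_m(z,z)$,
$$\Pr\big(\max_kW_{z,k}\ge2\delta\big)\ge2\delta-o(1).$$
For each of the four neighboring points $x$, Markov's inequality gives
$$\Pr\big(\max_k|W_{x,k}-W_{z,k}|>\delta\big)\le\frac{T_m(x,x)+T_m(z,z)-2T_m(x,z)}{\delta^2}\le\frac\delta8+o(1).$$
Hence every fixed $z$ is covered with probability at least $\delta$ for large $m$.

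Define
$$P_k=\Big\{x:\prod_{l<k}(1-V_{x,l})\ge\delta\Big\},\qquad A_k=P_k\cap\{x:V_{x,k}\ge\delta\}.$$
The product is log-concave, so the sets $P_k$ are convex, and they decrease with $k$. Each $A_k$ is also convex, and
$$\{x:W_{x,k}\ge\delta\}\subseteq A_k\subseteq\{x:W_{x,k}\ge\delta^2\}. \tag{15}$$
Assign to each covered $z$ the first stick $k$ that covers it. By convexity, $A_k$ contains the disc of radius $r$ about $z$.

Fix $L\ge1$. Call a covered point *short* if this $A_k$ lies in the closed disc of radius $L$ about it, and *long* otherwise.

*Step 2: few points are short.* Consider an $N\times N$ grid with spacing $3L$. We claim that, for every realization, it has at most $C(L,r)N$ short points.

Short grid points have distinct sticks. List them as $z_1,\ldots,z_J$, with sticks $k_1<\cdots<k_J$. If $i>j$, then $z_i$ lies in $P_{k_j}$ but not in $A_{k_j}$. For $j<J$, the set $\{x:V_{x,k_j}\ge\delta\}$ is therefore a proper half-plane. Let $v_j$ be its inward unit normal.

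The segment from $z_j$ to $z_i$ stays in $P_{k_j}$ and leaves this half-plane at a point $y\in A_{k_j}$. Thus
$$|z_j-y|\le L,\qquad v_j^\top(z_j-y)\ge r.$$
For any unit vector $v$ with $|v-v_j|\le r/(2L)$, it follows that
$$v^\top(z_j-z_i)\ge v^\top(z_j-y)\ge r/2\qquad(i>j).$$

Fix $v$, and consider the indices $j$ with $|v-v_j|\le r/(2L)$. Their projections $v^\top z_j$ are separated by at least $r/2$ and lie in an interval of length $5NL$. There are at most $1+10NL/r$ such indices. An $r/(2L)$-net of the unit circle has $O(L/r)$ points, which proves the claim.

*Step 3: long points force correlation.* Fix $N$ so large that $C(L,r)N\le\delta N^2/2$. For large $m$, the expected number of long grid points is at least $\delta N^2/2$.

At a long point $z$, the set $A_k$ contains a triangle of base $2r$ and height $L$ lying within distance $L$ of $z$. By (15),
$$\int_{|x-z|\le L}W_{z,k}W_{x,k}\,dx\ge\delta^3rL.$$
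Summing over the grid and taking expectations gives
$$N^{-2}\sum_z\int_{|x-z|\le L}T_m(z,x)\,dx\ge\delta^4rL/2.$$
Bounded convergence now proves (8), with $c=\delta^4r/2$.

If $T(x)=o(1/|x|)$, the integral in (8) would be $o(L)$. Finally, the tie probability in (7) decays exponentially on any plane contained in the span of the support of $P$, so it violates (8). ∎

### 6.6 Proof of Theorem 6

Formula (9) is the path density of the finite Markov chain in Theorem 2. The identity
$$S_{A\cup\{i\},B}+S_{A,B\cup\{i\}}=S_{A,B}$$
shows that the two routing probabilities in (b) sum to one. Summing it over all splits of $C$ also gives
$$\Phi(C\cup\{i\})=\Phi(C)+q(C,\{i\}).$$

By the sampling construction in Section 6.2, deleting $i$ from the enlarged genealogy leaves the genealogy of the original sample. The conditional law of the enlarged genealogy is therefore given by the ratio of the two densities (9).

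In this ratio, time $\ell$ spent with a block $C$ contributes $e^{-\ell q(C,\{i\})}$. Following $A$ at a split contributes $q(A\cup\{i\},B)/q(A,B)$. Leaving $C$ at time $s$ contributes $q(C,\{i\})\,ds$. Nothing is contributed after leaving, since $\Phi(\{i\})=0$. These are exactly the probabilities of the stated rule. ∎

### 6.7 Proof of Theorem 7

Use the notation of Section 6.2 with $R=0$. Then $d=|a|$, and the weight $W_u=W_{0,u}$ is at most $e^{-D_u}$.

*Part (a), Step 1: reduction to a Poisson tree.* Put $\mathcal I(y)=I_0(2\sqrt{ty})$ for $y\ge0$, and $\mathcal I(y)=0$ for $y<0$. The series for $I_0$ gives $\int e^{-sy}\,d\mathcal I(y)=e^{t/s}$. By (11), $d\mathcal I$ is the mean measure of the points $D_u$. In particular,
$$N_n=\#\{u:D_u\le\log n\}$$
has mean $\mathcal I(\log n)$.

Let $e^{-Y}$ be the weight of the fragment chosen by individual 1. For integers $s\ge1$, the moment $Ee^{-sY}$ is the probability that $s+1$ individuals stay together. Computing $\Phi$ gives
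$$Ee^{-sY}=\exp\Big(-t\int_0^1\frac{1-v^s}{1-v}\,dv\Big).$$
These moments identify $Y$ as infinitely divisible with Lévy measure $t(e^y-1)^{-1}dy$, as in Aldous and Janson (2024, Theorem 4.5). The formula thus holds for all $s>-1$. For $s>0$ it follows that
$$E\sum_uW_u^s=Ee^{-(s-1)Y}=e^{t/s}Ee^{-sY}.$$
By uniqueness of Laplace transforms, $E\#\{u:-\log W_u\le y\}=E\,\mathcal I(y-Y)$.

Let $M_n$ be the maximum of $n$ standard exponential variables, independent of everything else. Since $1-(1-w)^n=\Pr(M_n\ge-\log w)$,
$$EK_n=E\,\mathcal I(M_n-Y).$$
The variables $M_n-Y-\log n$ are tight, and $0\le\mathcal I'(y)\le\sqrt{t/y}\,\mathcal I(y)$. Fatou's lemma gives $\liminf EK_n/\mathcal I(\log n)\ge1$.

On the other hand, $K_n\le N_n+R_n$, where $R_n$ counts the occupied fragments with $D_u>\log n$. The same derivative bound gives
$$ER_n\le\int_{\log n}^\infty ne^{-y}\mathcal I'(y)\,dy=o\{\mathcal I(\log n)\}.$$
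Combining the two estimates,
$$E|K_n-N_n|\le E(N_n+R_n-K_n)+ER_n=o\{\mathcal I(\log n)\}. \tag{16}$$
This proves the assertion about the mean, since $I_0(z)\sim e^z/\sqrt{2\pi z}$.

*Step 2: the limit law.* Grow a tree of points $(s_u,y_u)$ from the origin. The children of each point are displaced from it by an independent unit-rate Poisson process on $(0,\infty)^2$. Let $N(s,y)$ count all points in $[0,s]\times[0,y]$, including the root. Rescaling birth times and the scores $D_u$ shows that $N_n$ has the law of $N(r,r)$, where $r=\sqrt{t\log n}$.

Consider the additive martingale (Biggins, 1977)
$$Z_g=\sum_{u\text{ in generation }g}e^{-s_u-y_u}.$$
It has mean one and satisfies $EZ_{g+1}^2=1+\frac14EZ_g^2$. It therefore converges in $L^2$ to a variable $Z$ with mean $1$ and variance $1/3$.

Let $\mu_g$ be the mean measure of generation $g$, so that $\int e^{-\lambda(s+y)}\,d\mu_g=\lambda^{-2g}$. A point at $(s,y)\in[0,r]^2$ has an expected
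$$F_r(s,y)=I_0\big(2\sqrt{(r-s)(r-y)}\big)$$
descendants in this square, counting itself. Set $F_r=0$ outside the square. The asymptotics of $I_0$ and the inequality $2\sqrt{(r-s)(r-y)}\le2r-s-y$ give
$$\frac{F_r(s,y)}{I_0(2r)}\to e^{-s-y},\qquad \frac{F_r(s,y)}{I_0(2r)}\le Ce^{-3(s+y)/4}. \tag{17}$$

Let $\mathcal F_g$ be generated by the generations up to $g$. The expected number of points of earlier generations in the square is polynomial in $r$. By (17) and dominated convergence,
$$E\{N(r,r)\mid\mathcal F_g\}/I_0(2r)\to Z_g\quad\text{in }L^1. \tag{18}$$

The function $m_2(s,y)=EN(s,y)^2$ is locally bounded, by comparison with a Yule process. The variance formula for a Poisson sum gives
$$m_2(s,y)=I_0(2\sqrt{sy})^2+\int_0^s\!\!\int_0^ym_2(s',y')\,dy'\,ds'.$$
We iterate this identity. The remainder after $j$ steps is at most $m_2(s,y)(sy)^j/(j!)^2$, which tends to zero. Using (17), we obtain
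$$E\operatorname{Var}\{N(r,r)\mid\mathcal F_g\}\le\sum_{j\ge g}\int F_r^2\,d\mu_j\le CI_0(2r)^2\sum_{j\ge g}(4/9)^j.$$
Let $r\to\infty$ and then $g\to\infty$. With (18), this shows that $N(r,r)/I_0(2r)\to Z$ in $L^1$. Equation (16) completes part (a).

*Part (b).* For $\kappa<s\le1$, equation (11) gives
$$EK_n\le E\sum_u(nW_u)^s\le n^s\exp\Big(\int e^{-s|a|}\,d\nu\Big)=C_sn^s.$$

For the lower bound, consider the children of the root with $-\log n-1\le a\le-\log n$. Their expected number is at least $cn^\kappa$, and each has $U_0\ge1/(2en)$. The final weight of such a child is $U_0$ times two factors: the root's weight just before the birth, and the fraction that the child retains.

By the Mecke formula for Poisson processes, we may compute the expected number of occupied children with these two factors independent. Each is stochastically at least the root's final weight, which is positive almost surely. Such a child is therefore occupied with probability bounded below uniformly in $n$. Hence $EK_n\ge cn^\kappa$. ∎

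### 6.8 Proof of Theorem 8

We use three published results.

- **Ghosal and van der Vaart (2001, Theorem 2.1).** Let $\tilde\epsilon_n\le\epsilon_n\to0$ with $n\tilde\epsilon_n^2\to\infty$. Suppose the prior gives mass at least $e^{-n\tilde\epsilon_n^2}$ to the set where both $E_0\log(f_0/f)$ and $E_0\log^2(f_0/f)$ are at most $\tilde\epsilon_n^2$. Suppose also that some set of prior mass $1-O(e^{-5n\tilde\epsilon_n^2})$ has Hellinger entropy $O(n\epsilon_n^2)$ at radius $\epsilon_n$. Then the posterior contracts at rate $\epsilon_n$.
- **Wong and Shen (1995, Theorem 5).** If $E_0(f_0/f)^\alpha$ is bounded and $d_H(f,f_0)\le\epsilon$ for small $\epsilon$, then both logarithmic moments above are $O\{\epsilon^2\log^2(1/\epsilon)\}$.
- **van der Vaart and Wellner (1996, Theorem 2.6.7).** A uniformly bounded VC-subgraph class has $L^1(Q)$ covering numbers polynomial in the inverse radius. This applies to the functions (1), since they are monotone transforms of affine functions.

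By (A1) and convexity of $(u,v)\mapsto u^{1+\alpha}v^{-\alpha}$, the quantity $E_0(f_0/f)^\alpha$ is bounded over all mixtures $f$. Also, coupling the paths through a fixed finite tree shows that two mixtures on that tree satisfy
$$d_H^2(f,f')\le\|f-f'\|_1\le2\sum_{\text{nodes}}\|V-V'\|_{L^1(Q)}+C\max_{\text{leaves}}|\theta-\theta'|. \tag{19}$$

Set
$$\Delta=n^{-1/(2\beta+p_0)},\qquad K=\Delta^{-p_0}=n\Delta^{2\beta},\qquad L=4\log n.$$
Use $d$ and $D_u$ from Section 6.2 with $R=\sqrt p$. The image of $\nu$ under $d$ is an atom of mass $tRE|b|$ at zero, plus $t$ times Lebesgue measure on $(0,\infty)$.

*Step 1: a finite approximating tree.* Constant splits can select among the terms of the convex combination in (A3). It therefore suffices to approximate one term, which we again call $w$. Use hard coordinate splits to divide its $p_0$ coordinates into $O(K)$ cubes of side at most $\Delta$.

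On a cube with center $z$, put $v_i=\operatorname{logistic}\{M(x_i-z_i)\}$, for a constant $M\ge1$ to be chosen. Regard $w_j$ as a function of $v$. Let $T_j$ be its Taylor polynomial of degree $r=\lceil\beta\rceil-1$ at $(1/2,\ldots,1/2)$. Then $\sum_jT_j=1$, and $|T_j-w_j|\le C_M\Delta^\beta$ on the cube.

The constant coefficient of $T_j$ is $w_j(z)$. By the chain rule, its other Taylor coefficients are $O(1/M)$, uniformly in $z$. Expand it in the Bernstein basis:
$$T_j(v)=\sum_{\ell\in\{0,\ldots,r\}^{p_0}}c_{j,\ell}\prod_i\binom r{\ell_i}v_i^{\ell_i}(1-v_i)^{r-\ell_i}.$$
Then $c_{j,\ell}=w_j(z)+O(1/M)$ and $\sum_jc_{j,\ell}=1$. Fix $M$ large enough that all these coefficients are bounded away from zero.

Below this cube attach a complete subtree with $r$ levels using the split $v_i$, for each $i$. At a leaf with $\ell_i$ left turns in coordinate $i$, use constant splits to assign the atom $\theta_j^0$ probability $c_{j,\ell}$. Its total weight is then $T_j(v)$. Since the true weights are bounded below, the resulting mixture is within $C\Delta^\beta$ of $f_0$ in Hellinger distance.

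Finally, replace each hard split by a logistic split of slope $n^3$. By (19) and the bounded density of $Q$, this changes the mixture by $O(Kn^{-3})$ in $L^1$. We obtain a logit-linear tree with $K'\le CK$ leaves and Hellinger error at most $C\Delta^\beta$. Its coefficients are $O(n^3)$, and $d\le C$ at every node.

*Step 2: prior mass.* Call a Poisson point *major* if $d\le L$. The root and the fragments descended from it only through major points form a Yule tree of rate $\Lambda=t(RE|b|+L)$. We call this tree the skeleton.

Around each coefficient vector from Step 1 take a ball of radius $n^{-3}$. For large $n$ it consists of major points, and by (A2) it has $\nu$-mass at least $n^{-C}$. Fix an ordering of the splits in which ancestors come first. The skeleton is the tree of Step 1, with coefficients in these balls, with probability at least
$$e^{-\Lambda K'}\,\frac{n^{-C(K'-1)}}{(K'-1)!}\ge e^{-CK\log n}.$$
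By (A1), requiring its atoms to be within $n^{-2}$ of their targets costs a further factor of at least $e^{-CK\log n}$.

Given the skeleton, an individual leaves it with probability at most
$$\int_{d>L}e^{-d}\,d\nu=tn^{-4}.$$
By Markov's inequality, with conditional probability at least $1/2$ the full mixture is within $n^{-2}$ of the skeleton mixture in $L^1$. Thus (19) gives
$$\Pi\{d_H(f,f_0)\le C\Delta^\beta\}\ge e^{-CK\log n}.$$
The Wong–Shen bound now verifies the prior mass condition with $\tilde\epsilon_n=C\Delta^\beta\log n$.

*Step 3: the number of appreciable fragments.* Let $\zeta=(\log n)^{-1/2}$, and put
$$\Xi=\sum_ue^{-\zeta D_u},\qquad c_n=\int e^{-\zeta d}\,d\nu=t\big(RE|b|+\sqrt{\log n}\big),\qquad\lambda=e^{-2c_n}.$$
Let $\Xi_g(s)$ be the same sum restricted to generations at most $g$ and births up to time $s$. Write $\psi_g(s)=\log Ee^{\lambda\Xi_g(s)}$, so that $\psi_0=\lambda$.

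The exponential formula for Poisson processes, together with $e^{vy}-1\le v(e^y-1)$ for $0\le v\le1$, gives
$$\psi_{g+1}(s)\le\lambda+c_n\int_0^s\{e^{\psi_g(s')}-1\}\,ds'.$$
Since $e^y-1\le2y$ on $[0,1]$, induction shows that $\psi_g(s)\le\lambda e^{2c_ns}\le1$ for $s\le1$. By monotone convergence, $Ee^{\lambda\Xi}\le e$. With $z_n=5n\tilde\epsilon_n^2/\lambda$, it follows that
$$\Pi(\Xi>z_n)\le e^{1-5n\tilde\epsilon_n^2}.$$

*Step 4: entropy.* On the event $\{\Xi\le z_n\}$, at most $N=z_ne^{\zeta L}$ fragments have $D_u\le L$. These fragments include their own ancestors, and so define a finite binary tree with at most $N$ leaves. At every $x\in[0,1]^p$, the mass leaving that tree is at most
$$\sum_{D_u>L}e^{-D_u}\le z_ne^{-(1-\zeta)L}=o(1/n).$$
Thus $f$ is within $1/n$ in $L^1$ of a logit-linear tree mixture with at most $N$ leaves.

There are at most $C^N$ shapes for such a tree. Cover each splitting function to accuracy $1/(nN)$ in $L^1(Q)$, and each atom to accuracy $1/n$. Since $N\le n^2$ for large $n$, inequality (19) bounds the Hellinger entropy of these mixtures at radius $Cn^{-1/2}$ by $CN\log n$.

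The contraction theorem therefore applies with
$$\epsilon_n^2=\frac{N\log n}{n}=5\tilde\epsilon_n^2\,e^{2c_n+4\sqrt{\log n}}\log n\le n^{-2\beta/(2\beta+p_0)}e^{C\sqrt{\log n}}.$$
∎
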